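# Conditional and unconditional sequential Monte Carlo in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter returns an unbiased estimate of the likelihood of a state-space model with $T$ latent states of dimension $D$. The iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC) algorithm of Finke and Thiery (2023) remains stable as $D$ grows, but yields no such estimate. We prove that no algorithm of comparable cost can supply a usable one.

For an explicit time-homogeneous model, with data drawn from that model and $T$ at most polynomial in $D$, every non-negative unbiased estimator that makes $q$ density evaluations typically falls short of the likelihood by a factor $\exp(-c\min\{TD,\,T^2D^2/q\})$. An annealing scheme attains this rate for all well-conditioned log-concave models. We also prove that the i-RW-CSMC algorithm with backward sampling has a spectral gap of order $1/D$, uniformly in $T$, assuming only bounded Hessians and a Poincaré inequality. An effective draw from the smoothing distribution therefore costs $O(TD)$ evaluations, whereas a usable likelihood estimate costs $\Theta(T^2D^2)$.

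*Keywords and phrases:* high dimensions; marginal likelihood; oracle complexity; particle filter; spectral gap.

## 1. Introduction

### 1.1. Summary

This work compares two tasks in a state-space model with time horizon $T$ and state dimension $D$: drawing from the joint smoothing distribution, and estimating the likelihood $\mathcal Z$. We measure cost in *evaluations*. One evaluation returns the transition and observation densities at one time step and one argument, so evaluating the density of a whole path costs $T$.

In low dimensions, one construction serves both tasks. A particle filter, or 'unconditional' sequential Monte Carlo (SMC) algorithm, gives a non-negative unbiased estimate $\widehat{\mathcal Z}$. Conditioning it on a reference path gives a Markov kernel for smoothing (Andrieu, Doucet and Holenstein, 2010). In their standard forms, both fail as $D$ grows.

Finke and Thiery (2023) rescued the conditional version by using random-walk proposals. They observed that their algorithm is not the conditional version of any particle filter, because the corresponding law of the particles has infinite mass (their Remark 4.4). A referee of that paper suggested that local moves cannot readily do for the likelihood what they do for smoothing, and the authors' response agrees on heuristic grounds. Neither observation excludes a cleverer filter. The question matters because pseudo-marginal methods and model comparison rest on likelihood estimates.

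Our main result excludes every such filter. However an algorithm chooses its proposals, weights, resampling steps or pilot runs, its unbiased estimate can collapse to zero unless it makes of order $T^2D^2$ evaluations. More precisely, the best worst-case value of $\mathbb E\log(\mathcal Z/\widehat{\mathcal Z})$ attainable with $q$ evaluations is of order

$$\min\{TD,\;T^2D^2/q\}.$$

Thus the familiar rule that the number of particles must grow linearly with $T$ reflects, in high dimensions, a limit on all black-box methods. With $O(D)$ evaluations per time step, the collapse is exponential in $TD$.

The conditional algorithm is not subject to this limit. We determine the order of its spectral gap in finite dimensions, without product structure in space or time and without log-concavity. Table 1 collects the results.

**Table 1.** *Costs for well-conditioned models, with $T$ at most polynomial in $D$.*

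| Task | Algorithm | Evaluations |
|---|---|---|
| One effective draw at stationarity | i-RW-CSMC | $O(TD)$ |
| Likelihood up to a constant factor | any | $\Omega(T^2D^2)$ |
| Likelihood up to a constant factor | annealed i-RW-CSMC | $O(T^2D^2)$ |

### 1.2. Related work

Weight collapse is well understood for importance sampling from a given proposal (Bengtsson, Bickel and Li, 2008; Chatterjee and Diaconis, 2018). For particle filters with $N$ particles, the error of the likelihood estimate is governed by $T/N$ (Cérou, Del Moral and Guyader, 2011; Bérard, Del Moral and Doucet, 2014). Quasi-Monte Carlo points and learned proposals can improve on the basic filter (Gerber and Chopin, 2015; Guarniero, Johansen and Lee, 2017). These results concern particular algorithms.

The closest bound for arbitrary algorithms is due to Ge, Lee and Lu (2020). They show that $d^{1-o(1)}\varepsilon^{-2+o(1)}$ value-and-gradient queries are needed to find a $d$-dimensional log-concave normalising constant to relative error $\varepsilon$. Their example is a product of low-dimensional factors. If these are read as time steps, it already requires $T^{1-o(1)}$ evaluations of the whole path density. Our lower bound differs in three ways.

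1. It charges each time step separately and is sharp jointly in $T$, $D$ and the budget.
2. It gives the exponential rate at which unbiased estimators collapse when the budget is too small.
3. It holds at a fixed time-homogeneous model, for data generated by that model.

The proof uses a change of measure in the spirit of Chapman and Robbins (1951) and the second-moment method for spiked tensors (Montanari, Reichman and Zeitouni, 2015). Gaussian constructions also underlie recent query lower bounds for sampling (Zou and Wang, 2026). Our upper bound uses annealed importance sampling (Neal, 2001). For earlier analyses of annealing in high dimensions, see Beskos et al. (2014) and Guo, Tao and Chen (2025).

For standard conditional SMC with backward sampling, Lee, Singh and Vihola (2020) and Karjalainen et al. (2023) obtain convergence rates that are uniform in $T$. They need strong-mixing constants which typically deteriorate exponentially in $D$. For a single random-walk Metropolis update, gaps of order $1/D$ were proved by Andrieu et al. (2024) and, under a Poincaré inequality, by Andrieu and Power (2026).

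### 1.3. Contributions and structure

Section 2 fixes the setting. Section 3 treats arbitrary likelihood estimators.

- Proposition 3.2 proves the collapse of every unbiased estimator.
- Propositions 3.4 and 3.5 cover scalar observations and biased estimators.

Sections 4 and 5 give the upper bounds.

- Proposition 4.1 bounds the spectral gap of the i-RW-CSMC algorithm from both sides.
- Proposition 5.1 and Corollary 5.2 show that the rate of collapse is sharp.

Proofs are in the appendices.

### 1.4. Notation and conventions

We write $[n]=\{1,\dots,n\}$, $[n]_0=\{0,\dots,n\}$ and $d=TD$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a tensor $g\in(\mathbb R^D)^{\otimes p}$, $\|g\|$ is the supremum of $\langle g,u_1\otimes\dots\otimes u_p\rangle$ over unit vectors. Quantities whose time index is out of range are omitted. The positive constants $c$ and $C$ may change between occurrences.

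## 2. Existing methodology

### 2.1. Feynman–Kac model

Let $m_t$ be positive transition densities and $G_t$ positive potentials on $\mathbb R^D$. Set

$$\psi_t(x_{t-1},x_t)=\log m_t(x_{t-1},x_t)+\log G_t(x_t),\qquad V=-\sum_{t=1}^T\psi_t .$$

The target is $\pi=e^{-V}/\mathcal Z$, where $\mathcal Z=\int e^{-V}<\infty$. If $G_t(x)$ is the density of the $t$th observation given $X_t=x$, then $\pi$ is the smoothing distribution and $\mathcal Z$ is the likelihood. For smoothing, we use the following assumptions.

**A1** Each $\psi_t$ is twice continuously differentiable, with $\|\nabla^2\psi_t\|\le L$.

**A2** The best constant $C_{\mathrm P}$ in $\operatorname{var}_\pi f\le C_{\mathrm P}\,\pi(|\nabla f|^2)$ is finite. We write $\kappa=LC_{\mathrm P}$.

For the likelihood, we use a smaller class, indexed by a fixed $b\ge2$.

**B1** A1 holds with $L=b$, the minimiser of $V$ is the origin, and $b^{-1}I\preceq\nabla^2V\preceq bI$.

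### 2.2. Unconditional algorithms

An algorithm knows $T$, $D$ and $b$. It chooses triples $(t,x',x)$, adaptively and possibly at random, and receives $m_t(x',x)$ and $G_t(x)$. All other computation is free.

We call the algorithm *unconditional* if it returns $\widehat{\mathcal Z}\ge0$ with $\mathbb E\widehat{\mathcal Z}=\mathcal Z$ for every model satisfying B1. This is the property that validates importance sampling and pseudo-marginal methods. With $W=\widehat{\mathcal Z}/\mathcal Z$, we measure the error by the *Jensen gap*

$$\mathcal J=\mathbb E[-\log W]=\mathbb E[W-1-\log W].\tag{1}$$

By Pinsker's inequality, $\mathbb E|W-1|\le\sqrt{2\mathcal J}$.

### 2.3. The i-RW-CSMC algorithm

Fix $N\ge1$ and $\ell>0$. The following is Algorithm 3 of Finke and Thiery (2023), with backward sampling and scale factors $\ell_t=\ell/L$.

**Algorithm 1** (i-RW-CSMC). Given $x_{1:T}$:

1. For $t\in[T]$, set $z_t^0=x_t$ and draw a centre $O_t\sim\mathrm N(x_t,\frac{\ell}{2LD}I)$. Draw $z_t^1,\dots,z_t^N$ independently from $\mathrm N(O_t,\frac{\ell}{2LD}I)$.
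2. For $t=1,\dots,T$, define the law $R_t(n)\propto\exp\psi_t(z_{t-1}^{A_{t-1}^n},z_t^n)$ on $[N]_0$. If $t<T$, set $A_t^0=0$ and draw $A_t^1,\dots,A_t^N$ independently from $R_t$.
3. For $t=T,\dots,1$, draw $K_t$ from $B_t(n)\propto R_t(n)\exp\psi_{t+1}(z_t^n,X'_{t+1})$, where $B_T=R_T$. Set $X_t'=z_t^{K_t}$.
4. Return $X'_{1:T}$.

The resulting kernel $P$ leaves $\pi$ invariant. It need not be reversible.

## 3. Breakdown of unconditional algorithms

### 3.1. A time-homogeneous model

Fix a smooth function $\chi:[0,\infty)\to[0,\infty)$ with $\chi(r)\le r^{-1/2}$, and with equality for $r\ge1/4$. The map

$$\varphi(x)=\chi(|x|^2/D)\,x/\sqrt D$$

takes values in the unit ball and equals $x/|x|$ when $|x|^2\ge D/4$. Choose an integer $p$ such that

$$8\le p\le\sqrt D,\qquad \delta:=TD^{1-p/4}\le1 .\tag{2}$$

For an absolute constant $\gamma\in(0,1/4]$, fixed in Lemma 3.1, put

$$\sigma=\gamma\sqrt D/p^3,\qquad s(x)=\sigma\,\varphi(x)^{\otimes p}.$$

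In our model the states $X_t$ are independent $\mathrm N(0,I_D)$, and $Y_t$ is $s(X_t)$ plus standard normal noise. Taking the noise law as the dominating measure gives

$$G_t(x)=G(x;y_t):=\exp\{\langle y_t,s(x)\rangle-\tfrac12|s(x)|^2\}.\tag{3}$$

The dynamics forget their past immediately, so the difficulty will not come from slow mixing in time. Define the convex set

$$\mathcal Y=\{y_{1:T}:\ \|y_t\|\le4p\sqrt D\ \text{ for all }t\}.$$

**Lemma 3.1.** *If $\gamma$ is small enough, the model satisfies B1 with $b=2$ for every $y\in\mathcal Y$.*

### 3.2. Collapse of the likelihood estimate

A *measurement* is the value of one linear functional of $y_{1:T}$, chosen by the algorithm. By (3), one measurement answers one evaluation. A gradient of $\log G_t$ takes $D$ measurements, and simulating the dynamics takes none. Set

$$\Delta=\min\{T\sigma^2,\ T^2\sigma^4/q\}.$$

**Proposition 3.2** (collapse). *Assume (2). Let an algorithm make at most $q$ adaptive measurements and return $\widehat{\mathcal Z}\ge0$ with $\mathbb E\widehat{\mathcal Z}\le\mathcal Z$ for every $y\in\mathcal Y$. If the data are drawn from the model, then with probability at least $1-3e^{-\Delta/64}-2\sqrt\delta$,*

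$$y\in\mathcal Y\qquad\text{and}\qquad\widehat{\mathcal Z}\le e^{-\Delta/32}\,\mathcal Z .$$

The choice $p=\lceil8+4\log T/\log D\rceil$ gives $\delta\le1/D$. If $T\le D^a$ for a fixed $a$, then $p$ is bounded and $\Delta\asymp\min\{TD,T^2D^2/q\}$. For large $D$, the same choice covers all $T\le e^{\sqrt D}$, at the price of a power of $\log T$.

In the polynomial regime, a filter that spends $O(1)$ evaluations per particle and time step therefore needs $\Omega(TD^2)$ particles. If it also uses gradients, it needs $\Omega(TD)$.

One consequence concerns the particle independent Metropolis–Hastings algorithm, which accepts a fresh run of an unconditional algorithm with probability $1\wedge(\widehat{\mathcal Z}'/\widehat{\mathcal Z})$.

**Corollary 3.3.** *Let $D\to\infty$ with $T\le D^a$, $q=o(T^2D^2)$ and $p$ as above. Whichever unconditional algorithm with at most $q$ evaluations is used, the stationary acceptance rate, averaged over the data, tends to zero.*

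*Proof.* For $y\in\mathcal Y$, the rate is $\mathbb E[W\wedge W']$, where $W'$ is an independent copy of $W$. This is at most $e^{-\Delta/32}+\mathbb P(W'>e^{-\Delta/32})$, and $\Delta\to\infty$. ∎

### 3.3. Extensions

*Scalar observations.* In (3) the model is known and the observations are very large. The same collapse occurs if the algorithm sees all the data and the observation density is the black box.

**Proposition 3.4** (scalar observations). *Assume (2), and let the states be independent $\mathrm N(0,I_D)$. Let an algorithm receive observations $u_{1:T}\in[0,1]^T$ and evaluate the observation density $h(x,u)$ at no more than $q$ pairs of its choice. Suppose that $\widehat{\mathcal Z}\ge0$, and that $\mathbb E\widehat{\mathcal Z}\le\mathcal Z$ whenever the potentials $h(\cdot,u_t)$ give a model satisfying B1.*

*Then for every $\varepsilon>0$ there is an $h$ such that, for data drawn from its model, B1 holds and $\widehat{\mathcal Z}\le e^{-\Delta/32}\mathcal Z$ with probability at least $1-3e^{-\Delta/64}-2\sqrt\delta-\varepsilon$.*

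*Biased estimators.* Giving up unbiasedness does not lower the worst-case threshold $T^2D^2$. In particular, the next bound applies to any estimator computed from runs of Algorithm 1.

**Proposition 3.5** (arbitrary estimators). *Assume (2), put $\varepsilon=T\sigma^2/(64\sqrt q)$ and suppose that $\delta\le(1\wedge\varepsilon^2)/100$. For every algorithm making at most $q$ measurements, there is $y\in\mathcal Y$ with*

$$\mathbb P\big(|\log(\widehat{\mathcal Z}/\mathcal Z)|>\varepsilon\big)>1/4 .$$

## 4. Stability of the i-RW-CSMC algorithm

Let $\|P\|$ denote the norm of $P$ on the mean-zero functions in $L^2(\pi)$.

**Proposition 4.1** (spectral gap). *Assume A1 and A2. There is $c>0$, depending only on $N$ and $\ell$, such that for all $T$ and $D$,*

$$1-\|P\|^2\ge\frac{c}{(1+\kappa)D}.$$

*If $D\ge2\ell$, then also $1-\|P\|^2\le4\ell/(\kappa D)$.*

For $D\ge2\ell$, the gap is therefore bounded away from zero in $T$ exactly when the Poincaré constant is bounded in $T$. No bound on the gradients of the $\psi_t$ is required. For example, the result covers the linear-Gaussian model of Finke and Thiery (2023) uniformly over all observation sequences.

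Summing the autocovariances gives the following.

**Corollary 4.2.** *Under A1 and A2, the stationary chain $X[1],X[2],\dots$ satisfies, for every $f\in L^2(\pi)$,*

$$\operatorname{var}\Big(\frac1n\sum_{l=1}^nf(X[l])\Big)\le\frac{4(1+\kappa)D}{c\,n}\operatorname{var}_\pi f .$$

An iteration costs $O(NT)$ evaluations. This establishes the complexity of $O(D)$ path evaluations that Finke and Thiery (2023, Table 1) state for backward sampling, without their factorisation assumptions.

## 5. An optimal unconditional algorithm

Assume B1. Put $V_0(x)=V(0)+b|x|^2/2$, $F=V_0-V$ and $V_j=V_0-(j/n)F$. Let $\pi_j=e^{-V_j}/\mathcal Z_j$. Then $\pi_0$ is Gaussian, $\mathcal Z_0$ is explicit and $\mathcal Z_n=\mathcal Z$.

**Algorithm 2** (annealing; Neal, 2001). Given $\pi_j$-invariant kernels $P_j$:

1. Draw $X[0]\sim\pi_0$.
2. For $j\in[n-1]$, draw $X[j]\sim P_j(X[j-1],\cdot)$.
3. Return $\widehat{\mathcal Z}=\mathcal Z_0\exp\{n^{-1}\sum_{j=0}^{n-1}F(X[j])\}$.

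This estimator is unbiased.

**Proposition 5.1** (annealing). *Assume B1.*

1. *Let $P_j$ redraw one uniformly chosen scalar coordinate from its full conditional. Then, for every $n\ge1$,*
$$\mathcal J\le\min\{TD\log b,\ 2b^6T^2D^2/n\},$$
*and the expected cost is at most $C(T+n)$, with $C$ depending only on $b$.*
2. *Let $P_j$ be the i-RW-CSMC kernel for $\pi_j$. Then the cost is at most $CnT$, and $\mathcal J\le CTD^2/n$ whenever $n\ge CTD^2$. Here $C$ depends only on $b$, $N$ and $\ell$.*

Let $\mathcal J^\star(q)$ be the infimum of the worst-case Jensen gap under B1, over unconditional algorithms whose expected cost is at most $q$ on that class.

**Corollary 5.2** (optimal trade-off). *Fix $a\ge1$ and $b\ge2$. There are $c$, $C$ and $D_0$, depending only on $a$ and $b$, such that for $D\ge D_0$ and $CT\le q\le D^a$,*

$$c\min\{TD,\,T^2D^2/q\}\le\mathcal J^\star(q)\le C\min\{TD,\,T^2D^2/q\}.$$

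## 6. Conclusion

*Comparison of the two tasks.* In the worst case, one stable likelihood estimate costs as much as order $TD$ effective draws from the i-RW-CSMC algorithm. Annealing that algorithm gives an estimator whose cost cannot be improved by more than a constant factor.

*Limitations.* The lower bounds concern black-box access to specially constructed models. They leave room for faster methods that exploit further structure, and they do not cover fixed $D$ as $T\to\infty$. Nor do they apply to likelihood ratios at nearby parameter values, as used by Deligiannidis, Doucet and Pitt (2018). Proposition 4.1 controls convergence in $L^2(\pi)$ only, and its constant depends poorly on $N$. Assumption A1 excludes the usual stochastic volatility model.

*Extensions.* It remains to find the best dependence of the gap on $N$, and of Corollary 5.2 on $b$.

## Appendix A: Details for Section 3

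### A.1. Proof of Lemma 3.1

For $k\le2$, $\chi^{(k)}(r)=O((1+r)^{-k-1/2})$. Hence, for every unit vector $u$,

$$|\partial_u\varphi|\le C/\sqrt D,\qquad|\partial_u^2\varphi|\le C/D,$$

with an absolute constant $C$. For $y\in\mathcal Y$, the product rule gives

$$|\partial_u^2\langle y_t,s\rangle|\le\sigma\|y_t\|\big(p^2|\partial_u\varphi|^2+p|\partial_u^2\varphi|\big)\le C\gamma .$$

Likewise, $|s|^2=\sigma^2\langle\varphi,\varphi\rangle^p$ satisfies $|\partial_u^2|s|^2|\le C\sigma^2p^2/D\le C\gamma^2$.

For small $\gamma$, therefore, $\|\nabla^2\log G_t\|\le1/2$, and the eigenvalues of $\nabla^2V$ lie in $[1/2,3/2]$. Since $s$ and its derivative vanish at the origin, $\nabla V(0)=0$. ∎

### A.2. Two lemmata

Let $\mathbb P_\star$ be the law of the data under the model. For $\eta\in[0,1/4]$, let $\mathbb P_\eta$ make all entries of $y$ independent $\mathrm N(0,1-\eta)$. The potentials are always given by (3). Note that $\mathcal Z=\mathrm d\mathbb P_\star/\mathrm d\mathbb P_0$.

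The first lemma shows that lowering the variance of the data by $\eta$ multiplies the likelihood by about $e^{-\eta T\sigma^2/2}$. The second shows that an algorithm can hardly detect this change.

**Lemma A.1.** *Under (2):*

1. $\mathbb P_\eta(\mathcal Y^c)\le\delta/D$;
2. $1\le e^{\eta T\sigma^2/2}\,\mathbb E_\eta\mathcal Z\le e^{\delta/D}$;
3. $\operatorname{var}_\eta\mathcal Z\le(\delta/4)(\mathbb E_\eta\mathcal Z)^2$.

*In particular, $\|\mathbb P_\star-\mathbb P_0\|_{\mathrm{TV}}\le\sqrt\delta/4$.*

*Proof.* Since $p\log D\le D$, we have $Te^{-D/4}\le\delta/D$. Also $\sigma^2\le D/16$.

For Part 1, take a $1/(2p)$-net of the unit sphere with at most $(1+4p)^D$ points. Then $\|y_t\|$ is at most twice the maximum of its multilinear form over $p$-tuples of net points. Thus

$$\mathbb P_\eta(\|y_t\|>4p\sqrt D)\le(1+4p)^{pD}e^{-2p^2D}\le e^{-D},$$

and we sum over $t$.

For Part 2, write $\mathcal Z=\prod_tz(y_t)$, where $z(g)=\mathbb E\,G(X;g)$ and $X\sim\mathrm N(0,I_D)$. The factors are independent, and $\mathbb E_\eta z=\mathbb E\,e^{-\eta|s(X)|^2/2}$. We have $|s(X)|\le\sigma$, with equality unless $|X|^2<D/4$. That event has probability at most $(e^{3/4}/4)^{D/2}\le e^{-0.3D}$. Hence

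$$1\le e^{\eta\sigma^2/2}\,\mathbb E_\eta z\le1+e^{-D/4},$$

and we take the $T$th power.

For Part 3, let $\tilde X$ be an independent copy of $X$, and let $Q$ be the cosine of the angle between them. Since $Q$ is independent of their lengths,

$$\mathbb E_\eta z^2=\mathbb E\exp\big\{-\tfrac\eta2(|s(X)|^2+|s(\tilde X)|^2)+(1-\eta)\langle s(X),s(\tilde X)\rangle\big\}\le(\mathbb E_\eta z)^2\,\mathbb E\,e^{\sigma^2|Q|^p}.$$

The even moments of $Q$ are at most those of $\mathrm N(0,1/D)$. So $\mathbb EQ^{2p}\le(p/D)^p$ and $\mathbb E\,e^{2\sigma^2Q^2}\le(1-4\sigma^2/D)^{-1/2}\le2$. Using $e^x-1\le xe^x$ and the Cauchy–Schwarz inequality,

$$\mathbb E\,e^{\sigma^2|Q|^p}-1\le\sigma^2\,\mathbb E\big[|Q|^pe^{\sigma^2Q^2}\big]\le\frac D8\Big(\frac pD\Big)^{p/2}\le\frac{\delta}{8T}.$$

The relative variance of $\mathcal Z$ is therefore at most $e^{\delta/8}-1\le\delta/4$. The last claim follows because $\mathbb E_0\mathcal Z=1$. ∎

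**Lemma A.2.** *The output of an algorithm making at most $q$ measurements is a function of a transcript $\tau$ with the following properties.*

1. *The density $\Lambda$ of the law of $\tau$ under $\mathbb P_\eta$, relative to its law under $\mathbb P_0$, satisfies $\mathbb E_0[1/\Lambda]\le e^{q\eta^2}$.*
2. *For every value of $\tau$, $\mathbb P_\eta(\mathcal Y^c\mid\tau)\le2\,\mathbb P_0(\mathcal Y^c\mid\tau)$.*

*Proof.* Append to $y$ a further $q$ independent coordinates of the same variance, which do not enter the model. Orthonormalise the measurement vectors as they are chosen. Replace redundant or unused measurements by appended coordinates.

This gives orthonormal vectors $e_1,\dots,e_q$ and answers $\xi_i=\langle y,e_i\rangle$. Each $e_i$ depends only on the random seed and $\xi_{1:i-1}$. Let $\tau$ consist of the seed and $\xi_{1:q}$. By induction, the $\xi_i$ are independent $\mathrm N(0,1-\eta)$ and independent of the seed. Moreover, given $\tau$,

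$$y\ \overset{\text{law}}=\ m+\sqrt{1-\eta}\,g,\qquad m=\sum_i\xi_ie_i,$$

where $g$ is standard normal on the orthogonal complement of the $e_i$.

A Gaussian integral gives $\mathbb E_0[1/\Lambda]=(1+\eta^2/(1-2\eta))^{q/2}\le e^{q\eta^2}$.

For Part 2, the point $m+\sqrt{1-\eta}\,g$ lies on the segment between $m+g$ and $m-g$. If it is outside the convex set $\mathcal Y$, then so is one of these endpoints. Each endpoint has the law of $y$ under $\mathbb P_0(\cdot\mid\tau)$. ∎

### A.3. Proof of Proposition 3.2

Take $\eta=\frac14\min\{1,T\sigma^2/q\}$, so that $\eta T\sigma^2=\Delta/4$ and $q\eta^2\le\Delta/16$. Let $E$ be the set of transcripts with $\mathbb P_0(\mathcal Y^c\mid\tau)\le1/4$. Markov's inequality gives $\mathbb P_0(E^c)\le4\delta/D$.

On $E$, Lemma A.2 gives $\mathbb P_\eta(\mathcal Y\mid\tau)\ge1/2$. The hypothesis on $\widehat{\mathcal Z}$ and Lemma A.1 therefore yield

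$$\mathbb E_0[\widehat{\mathcal Z}\Lambda\mathbf 1_E]=\mathbb E_\eta[\widehat{\mathcal Z}\mathbf 1_E]\le2\,\mathbb E_\eta[\widehat{\mathcal Z}\mathbf 1_{\mathcal Y}]\le2\,\mathbb E_\eta\mathcal Z\le4e^{-\Delta/8}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_0\big[\widehat{\mathcal Z}^{1/2}\mathbf 1_E\big]\le\big(4e^{-\Delta/8}\,\mathbb E_0[1/\Lambda]\big)^{1/2}\le2e^{-\Delta/32}.$$

Hence $\mathbb P_0(E,\ \widehat{\mathcal Z}>\frac12e^{-\Delta/32})\le3e^{-\Delta/64}$. Chebyshev's inequality gives $\mathbb P_0(\mathcal Z<1/2)\le\delta$.

Now add the probabilities of $E^c$ and $\mathcal Y^c$, and pass from $\mathbb P_0$ to $\mathbb P_\star$. The conclusion fails with probability at most

$$3e^{-\Delta/64}+\delta+5\delta/D+\sqrt\delta/4\le3e^{-\Delta/64}+2\sqrt\delta .\qquad∎$$

### A.4. Proof of Proposition 3.4

*A random observation density.* Split $[0,1]$ into $M$ equal cells. A *table* assigns to each cell $j$, independently, a standard normal tensor $g_j$ and, with probability $\omega$, the mark 'slack'. On an unmarked cell $j$, put $h(x,\cdot)=G(x;g_j)$. On the slack cells, give $h(x,\cdot)$ the constant value that makes it integrate to one. The table is *valid* if this value exists and is positive for all $x$.

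Call the table *safe* if it has a slack cell and

$$\sup_x\frac1M\sum_{j\text{ unmarked}}G(x;g_j)\le1-\omega/2 .$$

We have $\mathbb E\,G(x;g_j)=1$. Also, $G$ is a continuous function of the point $\varphi(x)$ of the unit ball, with integrable envelope $e^{\sigma|g_j|}$. By the uniform law of large numbers, the table is safe with probability tending to one as $M\to\infty$.

The potentials are uniformly bounded over $\mathcal Y$. So, for large $M$, a safe table stays valid when $T$ of its tensors are overwritten by any $y\in\mathcal Y$.

*Reduction.* We build an algorithm for model (3). Draw a table and independent uniform points $U_{1:T}$. Overwrite the tensor in the cell of $U_t$ by $y_t$, and run the given algorithm on the data $U_{1:T}$. Return zero instead in any of the following cases:

- the table is unsafe;
- the $U_t$ do not lie in distinct unmarked cells;
- a slack cell is queried.

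Each evaluation needs at most one measurement, so Proposition 3.2 applies. A cell touched for the first time is slack with probability $\omega$. The three exceptions therefore have total probability at most $(q+T)\omega+o(1)$, which is below $\varepsilon$ for small $\omega$ and large $M$.

*The law of the data.* Let $y\sim\mathbb P_\star$, and let $j(u)$ be the cell of $u$. On the event that the $U_t$ lie in distinct unmarked cells, the overwritten table and $U_{1:T}$ have joint density $\prod_tz(g_{j(U_t)})$ relative to the table law times Lebesgue measure. For a valid table, this is exactly the density of the data under $h$. The claimed bound thus holds on average over valid tables, and hence for one of them. ∎

### A.5. Proof of Proposition 3.5

Take $\eta=1/(8\sqrt q)$, so that $\eta T\sigma^2/2=4\varepsilon$. By Lemma A.2, the laws of $\tau$ under $\mathbb P_0$ and $\mathbb P_\eta$ are within $\frac12(e^{1/64}-1)^{1/2}<0.1$ in total variation.

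Put $\varepsilon'=1\wedge\varepsilon$. Under either law, Lemma A.1 shows that, with probability at least $0.95$, we have $y\in\mathcal Y$ and $|\mathcal Z/\mathbb E\mathcal Z-1|\le\varepsilon'/4$. On this event, $|\log\mathcal Z|<\varepsilon$ under $\mathbb P_0$ and $|\log\mathcal Z+4\varepsilon|<\varepsilon$ under $\mathbb P_\eta$.

If the claim were false, the event $\{\log\widehat{\mathcal Z}>-2\varepsilon\}$ would have probability at least $0.7$ under $\mathbb P_0$ and at most $0.3$ under $\mathbb P_\eta$. This contradicts the total variation bound. ∎

## Appendix B: Details for Section 4

Rescale the states so that $L=1$. Then $C_{\mathrm P}=\kappa$ and $\|\nabla^2V\|\le2$. Constants in this appendix depend only on $N$ and $\ell$.

We show that one update forgets at least as much about its input as independent single-state updates on a sparse random set of times. This resembles comparison with erasure channels (Polyanskiy and Wu, 2017). To remove non-convexity, we condition on a noisy copy of the state, as in localisation arguments (Chen and Eldan, 2022).

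### B.1. Known results and notation

For a random observation $Y$ of $X$, write

$$\mathcal V(f\mid Y)=\mathbb E\operatorname{var}(f(X)\mid Y)=\langle f,(I-Q)f\rangle,\qquad Qf(X)=\mathbb E[\mathbb E[f(X)\mid Y]\mid X].$$

We call $Q$ the *operator* of the observation. It satisfies $0\preceq Q\preceq I$. Randomly processing $Y$ can only increase $\mathcal V$. If $X\sim\pi$ and $X'\sim P(X,\cdot)$, then

$$1-\|P\|^2=\inf_f\mathcal V(f\mid X')/\operatorname{var}_\pi f,\tag{4}$$

because $P$ and its adjoint have the same norm.

Let $U=X+\xi/2$, with $\xi$ an independent standard normal vector. We use four published results.

**F1** (Chen et al., 2022). If the law of $X$ has Poincaré constant $\kappa$, the operator of $U$ has norm at most $(1+1/(4\kappa))^{-1}$ on mean-zero functions. Hence $\mathcal V(f\mid U)\ge\operatorname{var}f/(1+4\kappa)$.

**F2** (Ascolani, Lavenant and Zanella, 2024). Let $\alpha I\preceq-\nabla^2\log\nu\preceq\alpha'I$, and split the coordinates into $M$ blocks. The random-scan Gibbs sampler contracts $\mathrm{KL}(\cdot\mid\nu)$ by the factor $1-\alpha/(\alpha'M)$. Moreover,

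$$\operatorname{var}_\nu f\le\frac{\alpha'}{\alpha}\sum_{m=1}^M\mathbb E\operatorname{var}(f\mid X_{-m}).$$

**F3** (Andrieu et al., 2024). Let $-\nabla^2\log\nu\succeq I$ and $\varrho\le1$. Suppose that the transition laws of a $\nu$-reversible kernel from any two points at distance at most $\varrho$ are within $1-\epsilon$ in total variation. Then its Dirichlet form is at least $c\,\epsilon^2\varrho^2\operatorname{var}_\nu f$, for an absolute constant $c$.

**F4** (see Bakry, Gentil and Ledoux, 2014). If $-\nabla^2\log\nu\succeq\alpha I$, then $\nu$ has Poincaré constant at most $1/\alpha$. The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\mid\nu)/\alpha$.

Write $\zeta_t^n=z_t^n-x_t$ for the increments, so that $\zeta_t^0=0$. They are independent over $t$, and their law does not depend on $x$. For $n\ge1$, each is $\mathrm N(0,(\ell/D)I)$, with density $k$ say, and distinct particles have correlation $1/2$.

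Fix $r^2=2^{N+3}N\ell$. Slepian's and Markov's inequalities give, for every vector $v$,

$$\mathbb P\big(|\zeta_t^n|\le r/2\text{ and }\langle v,\zeta_t^n\rangle\le0\text{ for all }n\big)\ge2^{-N}-4N\ell/r^2=2^{-N-1}.\tag{5}$$

The same bound holds for the vectors $\zeta_t^n-\zeta_t^1/2$, $n\ge2$. These are independent of $\zeta_t^1$, positively correlated and of smaller variance.

### B.2. A single time step

Let $X\sim\nu$ on $\mathbb R^D$, where $\|\nabla^2\log\nu\|\le2$. Draw increments $\zeta$ as above, and an index $J$ from

$$\Psi(n)=\frac{\nu(X+\zeta^n)}{\sum_{m=0}^N\nu(X+\zeta^m)}.$$

The *local observation* $Y$ is $(\zeta,X+\zeta^J)$ if all $|\zeta^n|\le r$, and $(\zeta,J,X)$ otherwise.

**Lemma B.1.** $\mathcal V(f\mid Y)\ge(c/D)\,\mathcal V(f\mid U)$ *for all $f\in L^2(\nu)$.*

*Proof.* We compare both sides with

$$\mathcal E_\nu(f)=\iint_{|x-y|\le r}\big(\nu(x)\wedge\nu(y)\big)\,k(x-y)\,(f(x)-f(y))^2\,\mathrm dx\,\mathrm dy .$$

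*Step 1: $\mathcal V(f\mid Y)\ge c\,\mathcal E_\nu(f)$.* Given increments of length at most $r$, the joint density of $X+\zeta^J=y$ and $J=n$ is

$$w_n=\frac{\nu(y)}{\sum_m\nu(y-\zeta^n+\zeta^m)/\nu(y-\zeta^n)}.$$

The Hessian bound gives $w_1\ge e^{-2r^2}w_0$. Hence

$$\inf_{a\in\mathbb R}\sum_nw_n\big(f(y-\zeta^n)-a\big)^2\ge\tfrac12e^{-2r^2}w_0\big(f(y)-f(y-\zeta^1)\big)^2.$$

The left side integrates to $\mathcal V(f\mid Y)$.

Put $v=\nabla\log\nu(y)$, and restrict to $|\zeta^1|\le r$ with $\nu(y-\zeta^1)\ge\nu(y)$. Taylor's theorem then gives $\langle v,\zeta^1\rangle\le r^2$. By the remark after (5), with conditional probability at least $2^{-N-1}$, all increments satisfy $|\zeta^m|\le r$ and $\langle v,\zeta^m\rangle\le r^2$. In that case $w_0\ge e^{-2r^2}\nu(y)/(N+1)$. The pairs with $\nu(x)\ge\nu(y)$ carry at least half of $\mathcal E_\nu(f)$, which proves Step 1.

*Step 2: $\mathcal E_\nu(f)\ge(c/D)\,\mathcal V(f\mid U)$.* The law $\nu$ is a mixture of the conditional laws $\mu=\nu(\cdot\mid U)$. A minimum of mixtures is at least the mixture of the minima. It therefore suffices to show that $\mathcal E_\mu(f)\ge(c/D)\operatorname{var}_\mu f$.

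We have $2I\preceq-\nabla^2\log\mu\preceq6I$. Also, $\mathcal E_\mu$ is twice the Dirichlet form of the Metropolis kernel with proposal $k$ that rejects steps longer than $r$.

From any $x$, a proposed step has length at most $r/2$ and non-negative inner product with $\nabla\log\mu(x)$ with probability at least $3/8$. So steps of length at most $r/2$ are proposed and accepted with probability at least $a_0=\frac38e^{-3r^2/4}$.

Let $|x-y|\le\varrho:=a_0\sqrt{\ell/D}$, with $\mu(x)\ge\mu(y)$. Note that $\varrho\le1\wedge(r/2)$. A point within $r/2$ of $x$ is accepted from $y$ at least as readily as from $x$. The two proposal laws are within $a_0/2$ in total variation. The two transition laws thus share mass at least $a_0/2$, and F3 applies. ∎

### B.3. Hiding a sparse set of states

Let $S$ be a residue class modulo 4 in $[T]$, and condition on $X_{S^c}=x_{S^c}$. Under $\pi$, the states $X_t$, $t\in S$, are then independent. Their laws $\nu_t$ satisfy $\|\nabla^2\log\nu_t\|\le2$. Let $\Psi_t$, $J_t$ and $Y_t$ be as in Appendix B.2, for $\nu_t$ and the increments $\zeta_t$.

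**Lemma B.2.** *The output $X'$ of Algorithm 1 can be generated from $x_{S^c}$, fresh randomness and the following:*

- *a variable $\Omega$, independent of $(X_t,\zeta_t,J_t)_{t\in S}$, which determines a set $S'\subseteq S$;*
- *$Y_t$ for $t\in S'$;*
- *$(\zeta_t,J_t,X_t)$ for $t\in S\setminus S'$.*

*The events $\{t\in S'\}$ are independent, and each has probability at least $c$.*

*Proof.* Given the increments, the algorithm draws $A_1,\dots,A_{T-1},K_T,\dots,K_1$ in this order. The state $x_t$ is used only in the laws of $A_t$, $A_{t+1}$, $K_{t+1}$ and $K_t$, and in the assignment $X'_t=x_t+\zeta_t^{K_t}$. Later draws use $K_t$ only through $X'_t$.

Call $t\in S$ *regular* if all increments at times $t-2,\dots,t+1$ have length at most $r$ and, for all $n$,

$$\langle\nabla_1\psi_{t-1}(x_{t-2},x_{t-1}),\zeta_{t-2}^n\rangle\le0,\qquad\langle\nabla_2\psi_{t-1}(x_{t-2},x_{t-1}),\zeta_{t-1}^n\rangle\le0 .$$

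Here $\nabla_i$ is the gradient in the $i$th argument. Put $\bar x_t=x_t+\zeta_t^{J_t}$. There is a constant $\epsilon\in(0,1)$ such that the following hold for regular $t$, whatever the earlier draws.

1. *$A_{t-1}=(0,\dots,0)$ has probability at least $\epsilon$.* By Taylor's theorem, no log-weight in $R_{t-1}$ exceeds that of particle $0$ by more than $r^2$. So $R_{t-1}(0)\ge(1+Ne^{r^2})^{-1}$.
2. *The laws of $A_t$, $A_{t+1}$ and $K_{t+1}$ each dominate $\epsilon$ times the same law with $x_t$ replaced by $\bar x_t$.* With the increments held fixed, this replacement changes each log-weight relative to particle $0$ by at most $2r^2$.
3. *If $A_{t-1}=(0,\dots,0)$, then $B_t\ge\epsilon\Psi_t$.* The two laws differ only in using $X'_{t+1}$ in place of $x_{t+1}$. This changes each relative log-weight by at most $r^2$.

For each $t\in S$, toss five independent coins with success probability $\epsilon$, one for each of these draws. If $t$ is regular and the relevant coin succeeds, proceed as follows.

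- Set $A_{t-1}=(0,\dots,0)$.
- Draw $A_t$, $A_{t+1}$ or $K_{t+1}$ from the modified law in Item 2.
- Set $K_t=J_t$, provided that $A_{t-1}=(0,\dots,0)$.

If the coin fails, use the normalised residual law. If $A_{t-1}\ne(0,\dots,0)$, ignore the last coin and draw $K_t$ from $B_t$. All remaining draws are unchanged. Different $t\in S$ affect different draws.

This construction preserves the law of $X'$. To see this, condition on the increments and on all $J_t$, and average over the coins. Every draw then has its correct conditional law, except that $K_t$ may have the law $B_t+\epsilon(\delta_{J_t}-\Psi_t)$. This is the only factor of the joint mass function that depends on $J_t$, and its average over $J_t\sim\Psi_t$ is $B_t$.

Let $\Omega$ consist of the coins and the increments at times outside $S$. Let $S'$ contain those $t$ whose five coins succeed and whose regularity conditions at times $t-2$, $t-1$ and $t+1$ hold. These events involve disjoint variables. By (5), each has probability at least $\epsilon^52^{-3(N+1)}$.

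If $t\in S'$ and all $|\zeta_t^n|\le r$, the construction uses $(x_t,J_t)$ only through $\bar x_t$. For any other $t\in S'$, $Y_t$ contains $(\zeta_t,J_t,x_t)$. So the listed variables suffice. ∎

### B.4. Proof of Proposition 4.1

*Lower bound.* Keep $x_{S^c}$ fixed. Let $Q_t$ and $H_t$ be the operators of $Y_t$ and $U_t$ on $L^2(\nu_t)$, and put $c_t=\mathbb P(t\in S')$. The variables listed in Lemma B.2 form an observation with operator $\bigotimes_{t\in S}((1-c_t)I+c_tQ_t)$. By Lemma B.1, there is $\theta=c/D\le1$ with

$$0\preceq(1-c_t)I+c_tQ_t\preceq(1-\theta)I+\theta H_t .$$

Tensor products preserve inequalities between positive operators. Moreover, for $\lambda,\lambda'\in[0,1]$,

$$(1-\theta+\theta\lambda)(1-\theta+\theta\lambda')=1-\theta+\theta\lambda\lambda'-\theta(1-\theta)(1-\lambda)(1-\lambda').$$

Induction and the spectral theorem therefore give

$$\bigotimes_{t\in S}\big((1-c_t)I+c_tQ_t\big)\preceq(1-\theta)I+\theta\bigotimes_{t\in S}H_t .$$

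Integrating over $x_{S^c}$ and using Lemma B.2,

$$\mathcal V(f\mid X')\ge\theta\,\mathcal V(f\mid U_S,X_{S^c})=\theta\,\mathcal V(f\mid U,X_{S^c}).$$

The negative log-density of $\pi(\cdot\mid U)$ has Hessian between $2I$ and $6I$. Sum over the at most four residue classes, apply F2 to this conditional law, and then apply F1:

$$\mathcal V(f\mid X')\ge\frac\theta{12}\,\mathcal V(f\mid U)\ge\frac{\theta}{12(1+4\kappa)}\operatorname{var}_\pi f .$$

The bound follows from (4).

*Upper bound.* Given the centres $O=O_{1:T}$, Algorithm 1 is an ordinary conditional SMC update with backward sampling for $\pi(\cdot\mid O)$ (Corenflos and Särkkä, 2023). Hence $(X',O)$ and $(X,O)$ have the same law.

If $D\ge2\ell$, the negative log-density of $\pi(\cdot\mid O)$ has Hessian at least $(2D/\ell-2)I\succeq(D/\ell)I$. By F4,

$$\mathcal V(f\mid X')\le\mathbb E(f(X)-f(X'))^2\le4\,\mathcal V(f\mid O)\le\frac{4\ell}D\,\pi(|\nabla f|^2).$$

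Divide by $\operatorname{var}_\pi f$ and take the infimum. ∎

## Appendix C: Details for Section 5

### C.1. Proof of Proposition 5.1

The function $F$ is convex, with $0\le F\le b|x|^2/2$ and $|\nabla F|\le b|x|$. Each $V_j$ satisfies the bounds in B1. Integration by parts gives $\pi_j(|x|^2)\le bd$, and comparison with Gaussian integrals gives $\mathcal Z_j\le b^d\mathcal Z_0$. Since $\widehat{\mathcal Z}\ge\mathcal Z_0$, we always have $\mathcal J\le d\log b$.

Let $\mu_j$ be the law of $X[j]$, and define

$$e_j=\log(\mathcal Z_{j+1}/\mathcal Z_j)-\mu_j(F)/n,\qquad\mathcal K_j=\mathrm{KL}(\mu_j\mid\pi_{j+1})=\mathrm{KL}(\mu_j\mid\pi_j)+e_j .$$

Then $\mathcal J=\sum_{j<n}e_j$. Jensen's inequality gives $\log(\mathcal Z_{j+1}/\mathcal Z_j)\le\pi_{j+1}(F)/n$. By convexity of $F$ and F4,

$$e_j\le\frac{\pi_{j+1}(F)-\mu_j(F)}n\le\frac{\pi_{j+1}(|\nabla F|^2)^{1/2}\,\mathcal W_2(\mu_j,\pi_{j+1})}n\le\beta\sqrt{\mathcal K_j},\qquad\beta=\frac{b^2\sqrt{2d}}n.\tag{6}$$

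*Part 1: error.* Put $\rho=1/(b^2d)$ and $\mathcal K_{-1}=0$. By F2 and (6),

$$\mathcal K_j\le(1-\rho)\mathcal K_{j-1}+\beta\sqrt{\mathcal K_j}.$$

If $\mathcal K_j>\beta^2/\rho^2$, this forces $\mathcal K_j<\mathcal K_{j-1}$. Hence $\mathcal K_j\le\beta^2/\rho^2$ for all $j$, by induction. It follows that $\mathcal J\le n\beta^2/\rho=2b^6d^2/n$.

*Part 1: cost.* Computing $V(0)$ and $V(X[0])$ costs $2T$. After that, changing one coordinate affects at most two factors.

Let $u$ be the restriction of $V_j$ to the chosen coordinate, so that $b^{-1}\le u''\le b$. Walk downhill in unit steps until reaching a point $m$ with $u(m)\le u(m\pm1)$. The minimiser of $u$ is within $1$ of $m$, and therefore

$$u(x)\ge u(m)-b+(x-m)^2/(4b).$$

Rejection sampling from $\mathrm N(m,2b)$ now gives an exact draw, with acceptance probability at least $e^{-b}/(\sqrt2\,b)$.

For coordinate $i$, the walk takes at most $b|\partial_iV_j(X[j-1])|+O(1)$ steps. Its expected length is thus at most $b^2(\mu_{j-1}(|x|^2)/d)^{1/2}+O(1)$. Since $F\ge0$, we have $\mathcal K_{j-1}\le\sum_{l<j}e_l\le d\log b$. By F4,

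$$\mu_{j-1}(|x|^2)\le2bd+4bd\log b .$$

So each update has bounded expected cost.

*Part 2.* Apply Algorithm 1 with the factors $(j/n)\psi_t-(1-j/n)b|x_t|^2/2$. Neither the algorithm nor Appendix B requires the factors to be normalised. Proposition 4.1 and F4 give $\|P_j\|\le1-\rho$, where now $\rho=c/D\le1$.

Suppose that $n\ge b^2d/\rho$. Then

$$\frac{\pi_j}{\pi_{j+1}}=\frac{\mathcal Z_{j+1}}{\mathcal Z_j}e^{-F/n}\le\frac{\mathcal Z_{j+1}}{\mathcal Z_j}\le e^{b^2d/(2n)}\le e^{\rho/2}\le2 .$$

The Poincaré inequality in F4 gives

$$\chi^2(\pi_j\mid\pi_{j+1})\le4\operatorname{var}_{\pi_{j+1}}(e^{-F/n})\le4b^4d/n^2\le4\beta^2 .$$

Put $r_j=\chi^2(\mu_j\mid\pi_{j+1})^{1/2}$ and $r_{-1}=0$. By the triangle inequality in $L^2(1/\pi_{j+1})$,

$$r_j\le e^{\rho/4}(1-\rho)r_{j-1}+2\beta\le(1-\rho/2)r_{j-1}+2\beta .$$

Thus $\sqrt{\mathcal K_j}\le r_j\le4\beta/\rho$. By (6), $\mathcal J\le4n\beta^2/\rho\le CTD^2/n$. Each iteration costs $O(NT)$. ∎

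### C.2. Proof of Corollary 5.2

The upper bound is Part 1 of Proposition 5.1, with $n$ proportional to $q$.

For the lower bound, take $p=\lceil8a+8\rceil$. Then $\delta\le D^{-a-1}$ and $\sigma^2\ge cD$. Stop a given unconditional algorithm after $q'=\lceil100q\rceil$ evaluations, and return zero if it has not finished. For $y\in\mathcal Y$, the stopped estimator has mean at most $\mathcal Z$, and it equals the original one with probability at least $0.99$.

Define $\Delta$ using $q'$, and let $D$ be large. We use (1), whose second integrand is non-negative.

If $\Delta\ge200$, Proposition 3.2 provides $y\in\mathcal Y$ for which the original estimator satisfies $W\le e^{-\Delta/32}$ with probability at least $1/2$. Then $\mathcal J\ge\frac12(\Delta/32-1)\ge c\Delta$.

If $\Delta<200$, then $\Delta=T^2\sigma^4/q'$, and Proposition 3.5 applies with $\varepsilon=\sqrt\Delta/64\le1$. It provides $y\in\mathcal Y$ with $\mathbb P(|\log W|>\varepsilon)\ge0.24$. On this event $W-1-\log W\ge\varepsilon^2/3$, so again $\mathcal J\ge c\Delta$.

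In both cases the model satisfies B1 by Lemma 3.1, and $\Delta\ge c\min\{TD,T^2D^2/q\}$. ∎
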